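\documentclass[]{IEEEtran}

\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage[nocompress]{cite}

\SetKwInput{KwPara}{Parameters}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fS}{\mathbb{J}}
\newcommand{\dicM}{\underline{D}}
\newcommand{\splM}{\underline{B}}
\newcommand{\solM}{\underline{X}}
\newcommand{\resM}{\underline{R}}
\newcommand{\errM}{\underline{E}}
\newcommand{\dM}{d_{\mathscr{M}}}
\newcommand{\dP}{d_{\mathscr{P}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Lipschitz pattern selection for multiple measurements - The limits of approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
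\maketitle

\begin{abstract}
When related signals are recorded at many positions, an object typically appears as a Lipschitz continuous pattern in the support of their sparse coefficients. Generalized orthogonal matching pursuit for multiple measurements (GM-OMP) extracts such patterns one at a time. Selecting the best pattern is NP-hard, and the method therefore relies on a heuristic. We determine how well the selection problem can be approximated for positions in $\R^k$ and dictionary parameters in $\R^d$, for all fixed $k$ and $d$.

If the best pattern holds a fraction $q$ of the total weight, we find a pattern that holds a fraction $q^{1+\delta}$ and has almost the same Lipschitz constant. The running time is a polynomial times $\exp(O(\delta^{1-k}))$. This gives an approximation scheme for the discarded weight in every dimension, and for the selected weight in the plane. For $k\geq3$ and $d\geq2$ we prove matching lower bounds under the exponential time hypothesis. For a coefficient matrix with $n$ entries, the best polynomial-time ratio is $\exp((\log n)^{(k-2)/(k-1)})$, and constant ratios are possible up to $\exp((\log n)^{1/(k-1)})$ patterns. Both exponents are sharp. With the new selection rule, GM-OMP converges linearly to the noise level without assumptions on the amplitudes or the separation of the patterns.
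\end{abstract}

\section{Introduction}

Ultrasonic testing, seismic exploration and meteorology all produce families of related signals. Given a dictionary $\dicM\in\mathbb{C}^{N_1\times N_3}$ and data $\splM\in\mathbb{C}^{N_1\times N_2}$, the multiple measurement vector problem asks for a matrix $\solM$ with sparse columns and $\dicM\solM\approx\splM$. Classical methods assume that all columns have the same support \cite{Cotter05,Tropp06}. Model-based compressed sensing admits other families of supports, provided that one can project onto them exactly \cite{Baraniuk10} or approximately \cite{Hegde15}. The latter work includes supports that move along linearly ordered columns.

Bo{\ss}mann \cite{Bossmann17} introduced a model that needs no such order. Each column has a position, each atom has a parameter, and an object is represented by the graph of a partially defined Lipschitz map from positions to parameters. His algorithm GM-OMP adds one such pattern to the support per iteration. He shows that the best pattern is NP-hard to find and uses a greedy rule instead. The guarantee for recovering $L$ patterns in $L$ steps then requires separated patterns and a condition that depends on the unknown amplitudes. A later extension of the model is treated by non-convex optimization \cite{Bossmann22}.

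Related problems have been studied elsewhere. Scalar height functions with bounded slope can be optimized by minimum cuts \cite{Wu02}, whereas exact elastic matching of two images is NP-complete \cite{Keysers03}. Efficient algorithms for Lipschitz selection, see e.g. \cite{Shvartsman25}, concern convex sets of admissible values. For our problem we know of no earlier approximation guarantee beyond generic ones. The main example is a factor $2$ for the discarded weight, which follows from vertex cover as in the theory of embeddings with outliers \cite{Sidiropoulos15}.

However, the hardness proof in \cite{Bossmann17} uses spaces whose dimension grows with the input. Actual sensors lie on a line, on a surface or in a volume, and actual atoms have few parameters. It remained open whether the model is tractable in the dimensions in which it is used. We answer this question by determining the trade-off between running time, approximation ratio, Lipschitz constant and number of patterns. The second section presents the algorithm, the third the matching lower bounds, and the fourth the consequences for GM-OMP.

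\section{The Algorithm}

We first formulate the selection problem and state the two main theorems. The second subsection describes the new selection rule, which is analyzed in the third. Connectivity of the patterns is restored by a post processing step.

\subsection{Feasible set and selection}

Let $m_1,\ldots,m_{N_2}\in\R^k$ be distinct positions and $p_1,\ldots,p_{N_3}\in\R^d$ distinct parameters. For vectors, $|\cdot|$ is the maximum norm. For matrices, $\|\cdot\|$ is the Frobenius norm. Positions and parameters carry metrics with
\begin{align}\label{eq:metric}
\begin{split}
|x-x'|&\leq\dM(x,x')\leq\Lambda|x-x'|,\\
|p-p'|&\leq\dP(p,p')\leq\Lambda|p-p'|.
\end{split}
\end{align}
In suitable coordinates this covers all norms, the geodesic distance on a hemisphere ($k=2$), and periodic parameters. The numbers $k,d,\Lambda$ and a tolerance $\varepsilon\in(0,1]$ are fixed throughout, and implied constants may depend on them. Arithmetic operations and comparisons have unit cost.

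We identify the $n=N_2N_3$ \emph{entries} of $\solM$ with the pairs $e=(x,p)\in\R^{k+d}$ of a position and a parameter. Given $0<\gamma<\infty$, two entries are \emph{compatible} if
\begin{align*}
\dP(p,p')\leq\gamma\,\dM(x,x').
\end{align*}
A \emph{pattern} is a set of pairwise compatible entries. It has at most one entry per column. As in \cite{Bossmann17}, the feasible set $\fS(\alpha,\gamma)$ consists of the patterns whose positions form a connected graph when points with $\dM(x,x')\leq\alpha$ are joined.

GM-OMP starts with $I=\emptyset$ and the residual $\resM=\splM$. Each iteration adds a feasible pattern to $I$, computes the least squares approximation supported on $I$, and updates $\resM$. The ideal pattern attains
\begin{align}\label{eq:select}
\OPT=\max_{J\in\fS(\alpha,\gamma)}w(J),\qquad w(J)=\sum_{e\in J}w(e),
\end{align}
where $w(e)=|(\dicM^*\resM)_e|^2$. Since $\dicM$ may be the identity, we allow arbitrary weights $w\geq0$. Let $W>0$ be their sum and set
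\begin{align*}
\Gamma=W/\OPT.
\end{align*}
This is the effective number of patterns. We always have $1\leq\Gamma\leq n$, and $\Gamma\leq L$ if $L$ feasible patterns cover $\supp w$.

A set $J$ solves (\ref{eq:select}) with \emph{ratio} $\rho$ and \emph{slack} $C$ if $J\in\fS(\alpha,C\gamma)$ and $w(J)\geq\OPT/\rho$. Theorem \ref{thm:plane} below shows that neither relaxation can be avoided. Finally, let $H\geq1$ be an integer such that any two non-zero numbers among $\dM(x,x')$ and $\gamma\dP(p,p')$ have a quotient of at most $2^H$. For rational data, $H$ is polynomial in the input length.

\begin{thm}\label{thm:alg}
Let $k\geq2$ and $\alpha=\infty$. Given $r\geq1$ and $C\geq1+\varepsilon$, a randomized algorithm returns $J\in\fS(\infty,C\gamma)$ in time $(nH)^{O(1)}2^{O(r^{k-1})}$ such that
\begin{align}\label{eq:main}
w(J)\geq\Gamma^{-1/(rC)}\,\OPT
\end{align}
with probability at least $1-2^{-n}$. If $2^H$ and $C$ are polynomial in $n$, the algorithm can be made deterministic.
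\end{thm}

For $C=1+\varepsilon$ and $r=1/\delta$ we get $w(J)/W\geq(\OPT/W)^{1+\delta}$. Bernoulli's inequality turns this into
\begin{align}\label{eq:tail}
W-w(J)\leq(1+\delta)(W-\OPT).
\end{align}
Hence the error of the projection onto one pattern has a polynomial-time approximation scheme in every dimension. The selected weight behaves differently. We use the exponential time hypothesis (ETH) \cite{Impagliazzo01} in the form that no randomized algorithm decides the satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$.

\begin{thm}\label{thm:trade}
Assume ETH. Let $k,d\geq2$, $a,c\geq0$, $b\geq1$ and $0<\lambda\leq1$. Consider the instances with $\alpha=\infty$, $H\leq n$ and $\Gamma\leq\exp(\ln^\lambda n)$. They can be solved with ratio $\exp(O(\ln^an))$ and slack $O(\ln^cn)$ in randomized time $\exp(O(\ln^bn))$ if and only if
\begin{align}\label{eq:trade}
a+\frac{b}{k-1}+c\geq\lambda.
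\end{align}
The negative part already holds for integer grids with the maximum norm, weights in $\{0,1\}$, $d=2$, $\gamma=7$ and any $\alpha\in[1,\infty]$. It holds even if $\supp w$ is promised to be covered by at most $\exp(\ln^\lambda n)$ feasible patterns.
\end{thm}

The value $\lambda=1$ puts no restriction on $\Gamma$, and $b=1$ is polynomial time. In the plane, (\ref{eq:trade}) always holds. For sensors in a volume and constant slack, the best polynomial-time ratio is $\exp((\ln n)^{1/2})$, in the sense that the exponent $1/2$ is attained and cannot be lowered. The same expression is the threshold for the number of patterns up to which constant ratios are possible.

\subsection{Thinning and dynamic programming}

Rescale so that $\gamma=1$ and distinct entries satisfy $|e-e'|\geq1$. After increasing $H$ by a constant, all values of $\dM$ and $\dP$ are at most $2^H$, and we may place the positions in $[0,2^H]^k$. For now let $r\geq4$ be a power of two. Set $\ell=\lfloor\log_2(rC)\rfloor$, and let $t$ be the least integer with
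\begin{align*}
2^t\geq\max\{16\Lambda/\varepsilon,\ 2(k+d)\}.
\end{align*}

\begin{defi}
Entries $e=(x,p)$ and $e'=(x',p')$ form a \emph{bad pair} if $\dP(p,p')>C\dM(x,x')$. Its \emph{scale} is the integer $j$ with $2^{j-1}<\dP(p,p')\leq2^j$.
\end{defi}

The output must avoid bad pairs. A bad pair of scale $j$ satisfies
\begin{align}\label{eq:bad}
0\leq j\leq H,\qquad|e-e'|\leq2^j,\qquad|x-x'|<2^j/C.
\end{align}

Draw independent, uniformly distributed shifts
\begin{align*}
\sigma&\in(2^{-t}\Z\cap[0,2^{H+t}))^{k+d},\\
\tau&\in(2^{-\ell}\Z\cap[0,r2^H))^k.
\end{align*}
A \emph{box} is a half-open dyadic cube of $\R^{k+d}$ translated by $-\sigma$. Its weight is that of the entries it contains. A \emph{cube} is a half-open dyadic cube of $\R^k$ translated by $-\tau$. The children of a cube are its $2^k$ subcubes of half the side. One cube of side $r2^{H+1}$, the root, contains all positions.

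We will solve (\ref{eq:select}) cube by cube. Deleting a margin of every cube would decouple the cubes, but it would lose weight on every scale. Instead we delete only those entries of a margin that lose a local comparison of weights.

\begin{defi}\label{def:weak}
Two boxes of side $2^{j-t}$ are \emph{rivals} if they contain the two entries of a bad pair of scale $j$. A box $U$ is \emph{weak} if it has a rival $U'$ with $w(U')\geq w(U)$. Its entries are then weak at scale $j$. An entry $(x,p)$ is \emph{discarded} if, for some $j$, it is weak at scale $j$ and $x$ has distance less than $2^j/C$ from the complement of its cube of side $r2^j$. All other entries are \emph{kept}.
\end{defi}

Next we describe a pattern coarsely inside a cube $Q$ of side $s$. Starting from $V=Q$, split a cube $V$ into its children as long as
\begin{align}\label{eq:split}
\operatorname{side}(V)>2^{-t}\max\{\dist(V,\R^k\setminus Q),\ s/r\}.
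\end{align}
This gives a tree $T_Q$ whose leaves form a truncated Whitney decomposition of $Q$. A \emph{cell} of $Q$ is the set of kept entries in $V\times P$, if it is not empty. Here $V$ is a leaf and $P\subset\R^d$ is a standard dyadic cube of the same side. A leaf for a child of $Q$ also violates (\ref{eq:split}) for $Q$. Hence every cell of a child lies in a cell of $Q$.

Two cells are compatible if some entry of one is compatible with some entry of the other. A \emph{state} of $Q$ is a set of pairwise compatible cells of $Q$. A \emph{combination} for $Q$ assigns a state to each child of $Q$ such that all cells involved are pairwise compatible. Alg.~\ref{alg:select} stores a set of entries $J(Q,S)$ for each state $S$. Cubes without positions have only the empty state and store the empty set.

\begin{algorithm}
\KwData{positions, parameters, weights $w$}
\KwPara{$r,C$}
Draw $\sigma,\tau$ and discard entries by Definition \ref{def:weak}\;
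\For{each cube $Q$ of side $1$ containing a position, and each state $S$ of $Q$}{
Let $J(Q,S)$ consist of a heaviest entry of $\bigcup S$, or be empty if $S=\emptyset$\;}
\For{each larger cube $Q$ below the root containing a position, bottom-up, and each state $S$ of $Q$}{
Among the combinations $(S_i)$ for the children $Q_i$ whose cells all lie in $\bigcup S$, find one that maximizes $\sum_iw(J(Q_i,S_i))$\;
Set $J(Q,S)=\bigcup_iJ(Q_i,S_i)$\;}
Return the heaviest set $\bigcup_iJ(Q_i,S_i)$ over all combinations for the root\;
\caption{Pattern selection}
\label{alg:select}
\end{algorithm}

\begin{rmk}
Dynamic programming over shifted dyadic cubes is due to Arora \cite{Arora98}. The cost $2^{O(r^{k-1})}$ for accuracy $1/r$ is known from the traveling salesman problem \cite{Kisfaludi21}. Keeping points away from boundaries on all scales at once, at a cost that telescopes, appears in the Ramsey partitions of Mendel and Naor \cite{Mendel07}. The new ingredients here are the weak boxes and Lemma \ref{lem:entropy}. They make the loss depend on $\Gamma$ rather than on the number of points or scales.
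\end{rmk}

\subsection{Theoretical results}

We prove Theorem \ref{thm:alg}. The slack enters through the following observation.

\begin{lem}\label{lem:robust}
Let $e,e'$ be a bad pair of scale $j$. If entries $f,f'$ satisfy $|e-f|,|e'-f'|\leq2^{j-t}$, then $f,f'$ are not compatible.
\end{lem}
\begin{IEEEproof}
For $e,e'$ the difference $\dP-\dM$ exceeds $(1-1/C)2^{j-1}\geq\varepsilon2^{j-2}$. By (\ref{eq:metric}), passing to $f,f'$ changes it by at most $4\Lambda2^{j-t}\leq\varepsilon2^{j-2}$.
\end{IEEEproof}

In particular, rivals are distinct and no pattern meets both of them. Fix an optimal pattern $J^*$, and let $K(e)$ be the number of scales at which $e$ is weak. It depends on $\sigma$ but not on $\tau$.

\begin{lem}\label{lem:entropy}
With $A_0=8t\,4^{t(k+d)}$ we have
\begin{align*}
\E\sum_{e\in J^*}w(e)K(e)\leq A_0\,\OPT\,\ln\Gamma.
\end{align*}
\end{lem}
\begin{IEEEproof}
Write $w^*(U)=w(U\cap J^*)$ and define
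\begin{align*}
\Phi_i=\sum_Uw^*(U)\ln\frac{w(U)}{w^*(U)},
\end{align*}
where $U$ runs over the boxes of side $2^i$ with $w^*(U)>0$. Since $w^*\leq w$ and the logarithm is concave,
\begin{align}\label{eq:phi}
0\leq\Phi_i\leq\OPT\,\ln\Gamma.
\end{align}

Fix a scale $j$ and a box $Z$ of side $2^{j+t}$ with $w^*(Z)>0$. On its $4^{t(k+d)}$ subboxes $U$ of side $2^{j-t}$ consider the probability vectors $\xi_U=w^*(U)/w^*(Z)$ and $\omega_U=w(U)/w(Z)$. From $\ln y\leq2(\sqrt y-1)$ we obtain the usual bound for their relative entropy,
\begin{align}\label{eq:hell}
\mathrm{KL}_Z:=\sum_{U:\,\xi_U>0}\xi_U\ln\frac{\xi_U}{\omega_U}\geq\sum_U\bigl(\sqrt{\xi_U}-\sqrt{\omega_U}\bigr)^2.
\end{align}
Expanding the logarithms shows
\begin{align}\label{eq:chain}
\sum_Zw^*(Z)\,\mathrm{KL}_Z=\Phi_{j+t}-\Phi_{j-t}.
\end{align}

For each weak box $U$ of side $2^{j-t}$ with $w^*(U)>0$ choose a rival $U'$ with $w(U')\geq w(U)$. Use a rule that depends only on the grid of side $2^{j-t}$. By Lemma \ref{lem:robust}, $w^*(U')=0$. Call $U$ \emph{enclosed} if $U$ and $U'$ lie in the same box $Z$ of side $2^{j+t}$. In this case $\xi_{U'}=0$ and $\omega_U\leq\omega_{U'}$. The summands of $U$ and $U'$ in (\ref{eq:hell}) therefore give
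\begin{align*}
\xi_U\leq2\bigl(\sqrt{\xi_U}-\sqrt{\omega_U}\bigr)^2+2\omega_{U'}\leq2\,\mathrm{KL}_Z.
\end{align*}
Multiply by $w^*(Z)$, sum, and use (\ref{eq:chain}) to get
\begin{align}\label{eq:enclosed}
\sum_{U\text{ enclosed}}w^*(U)\leq2\cdot4^{t(k+d)}(\Phi_{j+t}-\Phi_{j-t}).
\end{align}

Now condition on $\sigma\bmod2^{j-t}$. This fixes the weak boxes of this scale and their chosen rivals. By (\ref{eq:bad}), the grid indices of $U$ and $U'$ differ by at most $2^t$ in each coordinate. The boxes of side $2^{j+t}$ group $4^t$ consecutive indices per coordinate, with an offset that is still uniform. Thus $U$ fails to be enclosed with probability at most $(k+d)2^{-t}\leq1/2$. By (\ref{eq:enclosed}), the entries of $J^*$ that are weak at scale $j$ have expected weight at most
\begin{align*}
4\cdot4^{t(k+d)}\,\E(\Phi_{j+t}-\Phi_{j-t}).
\end{align*}
The sum over $j=0,\ldots,H$ telescopes and leaves at most $2t$ positive terms. The claim follows from (\ref{eq:phi}).
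\end{IEEEproof}

Let $J^\circ$ be the set of kept entries of $J^*$.

\begin{lem}\label{lem:kept}
$\E\,w(J^\circ)\geq\Gamma^{-8kA_0/(rC)}\,\OPT$.
\end{lem}
\begin{IEEEproof}
Fix $\sigma$ and an entry $e=(x,p)$. The binary digits of the coordinates of $x+\tau$ with place values between $2^{-\ell}$ and $r2^{H-1}$ are independent and uniform. For a scale $j$ and a coordinate, consider the event that the $\ell$ digits with place values $r2^{j-1},\ldots,r2^{j-\ell}$ are not all equal. It has probability $1-2^{1-\ell}$. It implies that the coordinate has distance at least $r2^{j-\ell}\geq2^j/C$ from $r2^j\Z$. Hence $e$ is kept if $kK(e)$ such events occur.

The sums modulo $2$ of consecutive digits are again independent uniform bits. Each event says that at least one bit in a certain set equals $1$. By Harris' inequality \cite{Harris60}, increasing events of independent bits are positively correlated. As $2^{1-\ell}\leq\min\{1/2,4/(rC)\}$, we get
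\begin{align*}
\Pr(e\text{ kept}\mid\sigma)\geq(1-2^{1-\ell})^{kK(e)}\geq\exp\Bigl(-\frac{8kK(e)}{rC}\Bigr).
\end{align*}
Average over $\sigma$ and over $e\in J^*$ with probabilities $w(e)/\OPT$. Jensen's inequality and Lemma \ref{lem:entropy} finish the proof.
\end{IEEEproof}

\begin{lem}\label{lem:dp}
Alg.~\ref{alg:select} runs in time $(nH)^{O(1)}2^{O(r^{k-1})}$. Its output contains no bad pair and has weight at least $w(J^\circ)$.
\end{lem}
\begin{IEEEproof}
We first count the states of a cube $Q$ of side $s$. A cube of side $u$ that satisfies (\ref{eq:split}) has $s/u<2^tr$ and distance less than $2^tu$ from the complement of $Q$. There are $O((s/u)^{k-1})$ such cubes. Since $k\geq2$, summation over $u$ shows that $T_Q$ has $O(r^{k-1})$ nodes.

Given a state $S$ and a node $V$ of side $u$, let $\mathcal{P}(V)$ be the set of dyadic cubes $P\subset\R^d$ of side $u$ such that $V\times P$ contains a cell of $S$. The cells are compatible, so any two members of $\mathcal{P}(V)$ have distance at most $\Lambda u$. Hence $\mathcal{P}(V)$ has $O(1)$ members, and there are $O(N_3)$ possibilities for $\mathcal{P}(Q)$. If $V'$ is a child of $V$ in $T_Q$, each member of $\mathcal{P}(V')$ is a child of a member of $\mathcal{P}(V)$. This leaves $O(1)$ possibilities for $\mathcal{P}(V')$. The sets at the leaves determine $S$. Thus we can list $N_32^{O(r^{k-1})}$ candidates that include all states. A combination consists of $2^k$ states, and $O(N_2(H+\log r))$ cubes are processed. This proves the time bound.

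For the weight, let $S_Q$ be the set of cells of $Q$ that meet $J^\circ$. It is a state. The states $S_{Q_i}$ of the children form a combination whose cells lie in $\bigcup S_Q$. A cube of side $1$ contains at most one position. By induction, $J(Q,S_Q)$ is therefore at least as heavy as the part of $J^\circ$ with positions in $Q$. The same step applies at the root.

Finally, suppose that the output contains a bad pair $e=(x,p)$, $e'=(x',p')$ of scale $j$. At some step these entries were contributed by two different children, say of side $s$. So they lie in compatible cells of these children.

Assume $s\geq r2^j$. Then $x$ and $x'$ lie in different cubes of side $r2^j$. By (\ref{eq:bad}), both have distance less than $2^j/C$ from the complement of their cube. One of two rivals is always weak, so $e$ or $e'$ was discarded. This is impossible.

Assume $s<r2^j$. The leaf containing $x$ has distance at most $|x-x'|\leq2^j$ from the complement of its child cube, and it violates (\ref{eq:split}). Its side is thus at most $2^{j-t}$. The same holds for $x'$. By Lemma \ref{lem:robust} the two cells are not compatible, a contradiction.
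\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:alg}]
Run Alg.~\ref{alg:select} with the least power of two above $16kA_0r$ in place of $r$. Put $q=\Gamma^{-1/(2rC)}\geq n^{-1/2}$. By Lemma \ref{lem:kept}, the variable $w(J^\circ)/\OPT\in[0,1]$ has mean at least $q$. It is therefore at least $q^2$ with probability at least $q/(1+q)\geq q/2$. By Lemma \ref{lem:dp}, the best of $2n^2$ independent runs satisfies (\ref{eq:main}) with probability at least $1-2^{-n}$. For the deterministic version, try all $(2^HrC)^{O(1)}$ pairs of shifts.
\end{IEEEproof}

\subsection{Post processing}

Discarding entries may disconnect a pattern. This can be repaired when the parameters sample a rectangle, as they do in both applications of \cite{Bossmann17}. Set $m=\min_{i\neq i'}\dM(m_i,m_{i'})$.

\begin{thm}\label{thm:post}
Let $\dP$ be the maximum norm. Let the parameters lie in a product of closed intervals, each point of which is within distance $\eta$ of a parameter. Then every $J\in\fS(\infty,\gamma')$ extends in polynomial time to a member of $\fS(\infty,\gamma'+2\eta/m)$ that meets every column. Consequently, Theorem \ref{thm:alg} holds for every $\alpha$, with output in $\fS(\alpha,C\gamma+2\eta/m)$.
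\end{thm}
\begin{IEEEproof}
We may assume $J\neq\emptyset$. Apply McShane's formula \cite{McShane34}, $F(x)=\min_{(y,p)\in J}(p+\gamma'\dM(x,y))$, in each coordinate and truncate to the corresponding interval. This is a $\gamma'$-Lipschitz extension. Rounding to nearest parameters preserves $J$ and increases distances by at most $2\eta\leq(2\eta/m)\dM(x,x')$.

For the second claim, split the positions into the components of the graph defined by $\alpha$. On each component solve the problem without connectivity and extend the result to the whole component. Return the heaviest set. The component containing an optimal pattern has optimum at least $\OPT$ and total weight at most $W$. So (\ref{eq:main}) holds.
\end{IEEEproof}

\section{Lower bounds}

Like the reduction in \cite{Bossmann17}, ours starts from graph coloring. We wire a graph into a small grid, encode its colors by parameters in the plane, and nest the result in itself. Unless stated otherwise, both metrics are the maximum norm.

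\subsection{Wiring and coloring}

A \emph{wiring} of a simple graph in the grid $\Z^k$ consists of pairwise disjoint grid paths $\Pi_u$ for the vertices $u$, possibly single points, and a grid path $\Pi_e$ from $\Pi_u$ to $\Pi_{u'}$ for each edge $e=\{u,u'\}$. Inner points of $\Pi_e$ lie on no other path. The next lemma is known in various forms \cite{Kolmogorov67,deBerg20}. We include a short proof using intermediate points as in \cite{ValiantBrebner81}.

\begin{lem}\label{lem:wire}
Fix $k\geq3$ and $\Delta$. A graph of maximum degree $\Delta$ with at most $r^{k-1}$ vertices has a wiring in which all coordinates and all path lengths are $O(r)$. It can be found in polynomial time.
\end{lem}
\begin{IEEEproof}
Put $k'=k-1$ and identify the vertices with points of $\{0,\ldots,r-1\}^{k'}$. The route from $u$ to $z$ changes the coordinates one after another. Its $i$-th segment lies on the line
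\begin{align*}
g_i(u,z)=\{(z_1,\ldots,z_{i-1},y,u_{i+1},\ldots,u_{k'}):y\in\R\}.
\end{align*}
We give each edge $e$ a point $z_e\in\{0,\ldots,r-1\}^{k'}$ and one of $Fr$ floors, where $F=2k'\Delta+1$. For distinct edges $e,e'$ on one floor we require $g_i(u,z_e)\neq g_i(u',z_{e'})$ for all $i$, $u\in e$ and $u'\in e'$.

This can be achieved edge by edge. For fixed $u\in e$ and $i$, at most $\Delta r^i$ earlier pairs $(u',e')$ agree with $u$ in the coordinates after $i$. A random point and floor collide with such a pair with probability $r^{1-i}/(Fr)$. The total probability is at most $2k'\Delta/F<1$, so a search finds a valid choice.

Let each floor consist of $2k'+2$ consecutive horizontal layers of $\Z^k$. Let $\Pi_u$ run vertically through all layers above $2u+(1,\ldots,1)$. The path of $e=\{u,u'\}$ climbs through its floor. In the first layer it leads from $\Pi_u$ to $2u$ inside $2u+\{0,1\}^{k'}$. It then follows the route from $u$ to $z_e$ and the reversed route from $u'$ to $z_e$, both scaled by $2$, with one segment per layer. In the last layer it leads from $2u'$ to $\Pi_{u'}$ inside $2u'+\{0,1\}^{k'}$.

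In a middle layer, different paths use different parallel lines. Since $k'\geq2$, their points have an even horizontal coordinate and avoid all $\Pi_u$. Edges on one floor share no vertex, because $g_1(u,z)$ does not depend on $z$. So the paths are also disjoint in the first and the last layer.
\end{IEEEproof}

Take a wiring of a graph $G$ of maximum degree $\Delta$, and let $\mu$ be the least number of monochromatic edges in a 3-coloring of $G$. Given $C\geq1$, set $A=\lceil5C\rceil$. Enlarge the wiring by the factor $6A$ and let $Y$ be the set of lattice points on its paths.

\begin{lem}\label{lem:lists}
One can efficiently attach to each $y\in Y$ a list $\mathcal{L}(y)$ of six points of $\{0,\ldots,4A+1\}^2$ with the following properties.
\begin{itemize}
\item[(a)] If $\mu=0$, there are six $5$-Lipschitz maps on $Y$ whose values at each $y$ are the six points of $\mathcal{L}(y)$.
\item[(b)] Let $g$ be a partial map with $g(y)\in\mathcal{L}(y)$ and $|g(y)-g(y')|\leq8C$ for $|y-y'|=1$. Then $g$ is undefined on at least $\mu/\Delta$ points of $Y$.
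\end{itemize}
\end{lem}
\begin{IEEEproof}
We use the colors $0,2,4$. For colors $\varphi\neq\psi$ set
\begin{align*}
z_{\varphi\psi}(i)=\begin{cases}
(A\varphi,\ i\psi)&0\leq i\leq A,\\
((2A-i)\varphi,\ A\psi)&A\leq i\leq2A,\\
((i-2A)\psi,\ A\psi)&2A\leq i\leq3A,\\
(A\psi,\ (4A-i)\psi)&3A\leq i\leq4A.
\end{cases}
\end{align*}
This curve leads from $(A\varphi,0)$ to $(A\psi,0)$. On each $\Pi_e$ pick one enlarged grid edge and call its middle segment of length $4A$ the gate. The $i$-th point of a gate gets the list $\{z_{\varphi\psi}(i):\varphi\neq\psi\}$. All other points get $\{(0,0),(2A,0),(4A,0)\}$. So far all coordinates are even. The lists have six members at gate points with $0<i<2A$ and three members elsewhere. To each list with three members we add their translates by $(1,0)$.

(a) Take a proper coloring $\chi$. Assign $(A\chi(u),0)$ to $\Pi_u$ and to the adjacent paths up to their gates. On a gate leading from $u$ to $u'$ use $z_{\chi(u)\chi(u')}$. This map is $4$-Lipschitz. Indeed, its values lie in $[0,4A]^2$, so only points at distance less than $A$ matter. Such points either lie on one enlarged grid edge, along which the map moves by at most $4$ per step, or lie within distance $A$ of a common endpoint, where the map is constant.

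Do this for all six permutations of the colors. For odd permutations add $(1,0)$ wherever the list was doubled. The resulting maps are $5$-Lipschitz. A permutation is determined by two of its values, and also by one value and its parity. Hence the maps take six different values at every point.

(b) Round the values of $g$ down to even coordinates. Neighboring values now differ by at most $8C+1<2A$. A coordinate that is confined to $\{0,2A,4A\}$ therefore cannot change in one step. If $g$ is defined on all of $\Pi_u$, it is constant there and gives $u$ a color. Color the remaining vertices arbitrarily.

Suppose that $g$ is defined on all of $\Pi_u$, $\Pi_e$ and $\Pi_{u'}$, and that $u$, on the side $i=0$ of the gate, has color $\varphi$. The first coordinate stays $A\varphi$ up to $i=A$. There the value is $(A\varphi,A\psi)$ with $\psi\neq\varphi$. The second coordinate stays $A\psi$ up to $i=3A$, where the value is $(A\psi,A\psi)$. From then on the first coordinate stays $A\psi$. So $u'$ has color $\psi$. Every monochromatic edge thus has an undefined point on one of its three paths, and each point serves at most $\Delta$ edges.
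\end{IEEEproof}

\subsection{Nesting the construction}

The next step is a geometric form of gap amplification by graph products \cite{Garey79}. Its point is that the dimensions do not grow. After a translation, let $Y$ and all lists have coordinates in $\{0,\ldots,R\}$, and set $M=\lceil16CR\rceil+1$. For $h\geq0$ we \emph{mark} the $(6|Y|)^h$ entries
\begin{align*}
\Bigl(\sum_{i<h}M^iy_i,\ \sum_{i<h}M^iz_i\Bigr),\qquad y_i\in Y,\ z_i\in\mathcal{L}(y_i).
\end{align*}

\begin{lem}\label{lem:nest}
If $\mu=0$, the marked entries split into $6^h$ members of $\fS(\infty,6)$ of size $|Y|^h$. In general, a member of $\fS(\infty,7C)$ contains at most $(|Y|-\mu/\Delta)^h$ marked entries.
\end{lem}
\begin{IEEEproof}
In every coordinate, the digits with index below $i$ contribute a number in $[0,M^i/(16C))$.

Let $\mu=0$. Choose one of the six maps $f_i$ of Lemma \ref{lem:lists}(a) for each $i<h$ and put $z_i=f_i(y_i)$. The $6^h$ resulting graphs partition the marked entries. Let two positions have their highest different digit at index $i$, and let $u\geq1$ be the distance of these digits. The positions have distance at least $M^i(u-1/16)$, and their values have distance at most $M^i(5u+1/16)$. The quotient is at most $6$.

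The second claim is clear for $h=0$. Let $h\geq1$ and let $J\in\fS(\infty,7C)$ consist of marked entries. Entries of $J$ with equal $y_{h-1}$ have parameters at distance less than $\frac7{16}M^{h-1}$. Different digits $z_{h-1}$ would force a distance above $\frac{15}{16}M^{h-1}$. Thus $z_{h-1}=g(y_{h-1})$ for a partial map $g$. For $|y-y'|=1$ in its domain,
\begin{align*}
|g(y)-g(y')|\leq7C\Bigl(1+\frac1{16C}\Bigr)+\frac1{16C}\leq8C.
\end{align*}
By Lemma \ref{lem:lists}(b), at most $|Y|-\mu/\Delta$ leading digits $y_{h-1}$ occur. For each of them, removing the common leading digits is a translation and leaves a member of $\fS(\infty,7C)$ of marked entries for $h-1$. The claim follows by induction.
\end{IEEEproof}

We need the following standard form of the PCP theorem. There are constants $\Delta$ and $\beta>0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to graphs of maximum degree $\Delta$ with $v\leq s(\log s)^{O(1)}$ vertices. Satisfiable formulas give $\mu=0$, and unsatisfiable formulas give $\mu\geq\beta v$. This is Dinur's quasi-linear PCP \cite{Dinur07}, followed by the linear-size gap-preserving reductions to bounded-occurrence 3SAT \cite{Papadimitriou91} and to bounded-degree 3-coloring \cite{Bogdanov02}. As in \cite{HarPeled17}, the formula will be only polylogarithmic in the size of the geometric instance.

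\begin{IEEEproof}[Proof of Theorem \ref{thm:trade}]
Suppose that (\ref{eq:trade}) holds and $n\geq3$. Fix $\delta\in(0,1]$ and apply Theorem \ref{thm:alg} with
\begin{align}\label{eq:choice}
r=\frac{(\ln n)^{b/(k-1)}}{\ln(1+\delta)},\qquad C=(1+\varepsilon)\ln^cn.
\end{align}
The time is $\exp(O(\ln^bn))$ and the ratio is at most $(1+\delta)^{\ln^an}$. This direction does not use ETH.

Now suppose that (\ref{eq:trade}) fails, which forces $k\geq3$, and that an algorithm as in the theorem exists. Choose $\zeta>b/(k-1)$, $c'>c$ and $\lambda'<\lambda$ with $a+\zeta+c'<\lambda'$. Given a graph as above with large $v$, set
\begin{align*}
r=\lceil v^{1/(k-1)}\rceil,\quad\nu=r^{1/\zeta},\quad C=\nu^{c'},\quad h=\lceil\nu^{\lambda'}\rceil.
\end{align*}
Lemma \ref{lem:wire} gives $|Y|=O(vrC)$ and $M=O(rC^2)$. Since $\lambda'<1$, we have $M^h\leq2^{\lceil\nu\rceil}$. Let the positions and the parameters be the full integer grids of side $2^{\lceil\nu\rceil}$ in $\R^k$ and $\R^2$. Then $\ln n=\Theta(\nu)$ and $H=O(\nu)$. Marked entries get weight $1$ and all others weight $0$.

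Let $\mu=0$. By Theorem \ref{thm:post} with $\eta=1/2$ and $m=1$, the $6^h$ patterns of Lemma \ref{lem:nest} extend to the whole grid with constant $7$. The extensions belong to $\fS(\alpha,7)$ for every $\alpha\geq1$. Hence $\OPT=|Y|^h$ and $\Gamma=6^h\leq\exp(\ln^\lambda n)$, so all promises hold. The algorithm finds a member of $\fS(\infty,7C)$ of weight at least
\begin{align}\label{eq:yes}
|Y|^h\exp(-O(\nu^a)).
\end{align}

Let $\mu\geq\beta v$. Then $\mu/(\Delta|Y|)=\Omega(1/(rC))$. By Lemma \ref{lem:nest}, every member of $\fS(\infty,7C)$ has weight at most
\begin{align}\label{eq:no}
|Y|^h\exp\Bigl(-\Omega\Bigl(\frac h{rC}\Bigr)\Bigr)=|Y|^h\exp\bigl(-\Omega(\nu^{\lambda'-\zeta-c'})\bigr).
\end{align}
For large $v$ this is smaller than (\ref{eq:yes}).

We can thus decide satisfiability by running the algorithm up to its time bound and checking the output. Including the construction, this takes time $\exp(O(\nu^b))$, where $\nu^b=O(v^{b/(\zeta(k-1))})$. The exponent of $v$ is below $1$, so the time is $2^{o(s)}$. This contradicts ETH.
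\end{IEEEproof}

In the plane, (\ref{eq:choice}) with $a=c=0$ and $b=\lambda=1$ gives ratio $1+\delta$ and slack $1+\varepsilon$ in polynomial time for all weights. Neither tolerance can be set to zero.

\begin{thm}\label{thm:plane}
Let $k=d=2$ and $\alpha=\infty$.
\begin{itemize}
\item[(a)] For every fixed slack $C$, ratio $1$ is NP-hard.
\item[(b)] Let $\dM$ be Euclidean and $\dP$ the maximum norm. For slack $1$, some ratio $\rho>1$ is NP-hard, even if $\Gamma\leq3$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) Deciding 3-colorability of planar graphs of maximum degree $4$ is NP-complete \cite{Garey76}. Such graphs have orthogonal grid drawings that can be computed in polynomial time \cite{Valiant81}. These are wirings in $\Z^2$. Apply Lemma \ref{lem:nest} with $h=1$ and $\gamma=7$. If the graph is 3-colorable, then $\OPT=|Y|$. Otherwise every member of $\fS(\infty,7C)$ has smaller weight.

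(b) The independence number $\iota$ of cubic graphs is APX-hard \cite{Alimonti00}. Number the vertices by $u=1,\ldots,v$ and the edges by $i=1,\ldots,3v/2$. Put $\gamma=1$ and $\theta=1/(9v^2)$. Give weight $1$ to the entries
\begin{align*}
&\bigl((-u,u),\,(-u-\theta,u)\bigr)&&\text{for each vertex }u,\\
&\bigl((i,u),\,(i,u+\theta u)\bigr)&&\text{for each endpoint }u\text{ of edge }i,
\end{align*}
and weight $0$ to all others. If two positions differ in both coordinates, their Euclidean distance exceeds their maximum norm distance by at least $1/(9v)=\theta v$. The corresponding weighted entries are therefore compatible. Among the remaining pairs, the entry of $u$ is incompatible with the three entries at the positions $(i,u)$, and the two entries of an edge are incompatible. There are no other conflicts. The conflict graph is thus the given graph with each edge subdivided twice, so $\OPT=\iota+3v/2$. Since $\iota\geq v/4$ and $W=4v$, the claim follows.
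\end{IEEEproof}

\section{Applications}

We first derive a guarantee for GM-OMP in any dimension. Afterwards we turn to the two geometries used in the experiments of \cite{Bossmann17}. We take $\alpha=\infty$; Theorem \ref{thm:post} can be used to obtain connected patterns.

\subsection{Reconstruction with GM-OMP}

Let the columns of $\dicM$ be normalized, and let $\|\dicM\|_{\mathrm{op}}$ be its operator norm.

\begin{thm}\label{thm:rec}
Let $k\geq2$ and $\splM=\dicM\solM+\errM$, where $\supp\solM$ is covered by $L$ members of $\fS(\infty,\gamma)$. Assume $\|\dicM y\|_2^2\geq\kappa\|y\|_2^2$ for some $\kappa>0$ and all $(L+T)$-sparse $y$. Run $T$ iterations of GM-OMP with the selection of Theorem \ref{thm:alg}, using $C=1+\varepsilon$ and $r=\log_2(2L\|\dicM\|_{\mathrm{op}}^2/\kappa)$. With probability at least $1-T2^{-n}$, the result $\solM^T$ and its residual $\resM^T$ satisfy
\begin{align*}
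\|\resM^T\|^2&\leq\max\bigl\{2\|\errM\|^2,\ e^{-\kappa T/(4L)}\|\splM\|^2\bigr\},\\
\|\solM-\solM^T\|&\leq(\|\resM^T\|+\|\errM\|)/\sqrt\kappa.
\end{align*}
\end{thm}
\begin{IEEEproof}
We follow the usual analysis of fully corrective greedy methods \cite{Shalev10,Huang11} and use it to bound $\Gamma$ as well. Let $\solM^l$ be an iterate with residual $\resM$, and put $\underline Z=\solM-\solM^l$. The matrix $\dicM^*\resM$ vanishes on the current index set $I$, and the columns of $\underline Z$ are $(L+T)$-sparse. Thus
\begin{align*}
\|\resM\|^2-\|\errM\|^2&=2\operatorname{Re}\langle\dicM^*\resM,\underline Z\rangle-\|\dicM\underline Z\|^2\\
&\leq2\sqrt{w(\supp\solM)}\,\|\underline Z\|-\kappa\|\underline Z\|^2\\
&\leq w(\supp\solM)/\kappa\leq L\cdot\OPT/\kappa.
\end{align*}
If $\|\resM\|^2>2\|\errM\|^2$, then $\OPT\geq\kappa\|\resM\|^2/(2L)$. As $W\leq\|\dicM\|_{\mathrm{op}}^2\|\resM\|^2$, this gives $\Gamma\leq2^r$. By (\ref{eq:main}), the selected pattern has $w(J)\geq\OPT/2\geq\kappa\|\resM\|^2/(4L)$.

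The set $J$ has at most one entry per column. Adding $(\dicM^*\resM)_e$ to the coefficient of each $e\in J$ therefore lowers the squared residual by $w(J)$, and the least squares step does at least as well. Residual norms never increase, so the first bound follows. The second follows from $\dicM(\solM-\solM^T)=\resM^T-\errM$.
\end{IEEEproof}

The patterns may cross and their amplitudes are arbitrary. The theorem concerns the matrix $\solM$ rather than its individual patterns, which need not be identifiable when they cross. For constant $\kappa$ the running time is polynomial in the plane. In dimension $k$ it is polynomial as long as $\ln(L\|\dicM\|_{\mathrm{op}})=O((\ln n)^{1/(k-1)})$.

\begin{rmk}
One can also split a known support into few patterns. If $L$ patterns cover it, then weight $1$ on its uncovered entries always gives $\Gamma\leq L$. Repeated use of Theorem \ref{thm:alg} therefore covers it by at most $L^{1+1/(rC)}\ln n+1$ patterns with slack $C$. Conversely, (\ref{eq:no}) shows that the hard instances need either $L=6^h$ patterns or, even with slack $C$, at least $L^{1+\Omega(1/(rC))}$.
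\end{rmk}

\subsection{Application 1: One-dimensional spaces}

In the ultrasonic example of \cite{Bossmann17}, the parameter is an arrival time and the probe moves on a line. Either property alone makes the problem easy, by classical facts on partial orders. We record this to complete the classification.

\begin{thm}\label{thm:line}
Let $d=1$ and $\dP(p,p')=|p-p'|$, or let $k=1$ and $\dM(x,x')=|x-x'|$. Then (\ref{eq:select}) can be solved exactly in polynomial time, and so can the problem of covering a set of entries by the fewest patterns.
\end{thm}
\begin{IEEEproof}
For $d=1$ write $(x,p)\prec(x',p')$ if $p'-p>\gamma\dM(x,x')$. For $k=1$ write $(x,p)\prec(x',p')$ if $x<x'$ and $\dP(p,p')\leq\gamma(x'-x)$. Both are partial orders by the triangle inequality. The patterns are the antichains of the first order and the chains of the second. Heaviest chains and antichains, as well as minimum covers by chains or antichains, can be computed in polynomial time \cite[Ch.~14]{Schrijver03}.
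\end{IEEEproof}

\subsection{Application 2: Planar sensor networks}

The meteorologic example of \cite{Bossmann17} has $k=d=2$ and a highly coherent spline dictionary. In the plane we can dispense with all conditions on $\dicM$ by selecting the patterns jointly.

\begin{thm}\label{thm:coherent}
Let $k=2$ and fix $L$ and $\delta\in(0,1]$. For arbitrary $\dicM$ and $\splM$, a randomized polynomial-time algorithm returns $\widehat{\solM}$, supported on $L$ members of $\fS(\infty,(1+\varepsilon)\gamma)$, such that with probability at least $1-2^{-n}$
\begin{align*}
\|\splM-\dicM\widehat{\solM}\|^2\leq\min_{\solM}\|\splM-\dicM\solM\|^2+\delta\|\splM\|^2.
\end{align*}
The minimum runs over all $\solM$ supported on $L$ members of $\fS(\infty,\gamma)$ that meet every column.
\end{thm}
\begin{IEEEproof}
Use $L$-tuples of parameters as new parameters in $\R^{dL}$, with the maximum of the $L$ distances as metric. Condition (\ref{eq:metric}) is preserved. Let the weight of an entry be the squared norm of the projection of the data column onto the span of the $L$ atoms. A new pattern $J$ is the same as $L$ old patterns that meet the same columns, and their least squares error is $\|\splM\|^2-w(J)$. Theorem \ref{thm:alg} with $r=O(L\ln(n)/\delta)$ gives ratio $1+\delta$ in polynomial time. Since $\OPT\leq\|\splM\|^2$, we get $w(J)\geq\OPT-\delta\|\splM\|^2$.
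\end{IEEEproof}

Amplitudes may vanish on parts of a pattern. In the setting of Theorem \ref{thm:post}, patterns of limited extent are therefore included after replacing $\gamma$ by $\gamma+2\eta/m$.

\section{Conclusion}

We determined the approximability of Lipschitz pattern selection in all fixed dimensions. The problem is exactly solvable if one of the two spaces is a line. With arbitrarily small slack, it has an approximation scheme in the plane, and by (\ref{eq:tail}) its error version has one in every dimension. From dimension three on, the single inequality (\ref{eq:trade}) decides which combinations of time, ratio, slack and number of patterns are possible.

The lower bounds rely on ETH and are sharp in the exponents of $\ln n$; they do not determine factors of lower order. For finite $\alpha$, the algorithm needs the sampling assumption of Theorem \ref{thm:post}. Its constants are large and we report no numerical experiments. It remains to be seen whether the thinning step, which is cheap, leads to a practical selection rule.

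\end{document}
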